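# Fused importance sampling dominates basic importance sampling beyond the variance

Claude

*Autonomous unpublished manuscript*

## Abstract

When examples are gathered by several policies, *Fused Importance Sampling* (FIS) is known to have a smaller variance than *Basic Importance Sampling* (BIS). For nonnegative rewards, we extend this dominance to other losses, with no multiplicative constant and uniformly over policies and rewards. It holds at every sample size for exponential moments and for the power losses of exponent $p\in[0,3]$. It holds for all $p\ge0$ once the sample size exceeds an absolute constant, and it fails for every $p<0$. With two policies used equally often, we obtain third-order stochastic dominance. Finally, no estimator, biased or not, dominates FIS in mean square error.

## 1 Introduction

Off-policy evaluation aims at estimating the expected reward of a test policy from examples gathered by other policies. These examples often come from several versions of a system. BIS weights each reward using the policy that collected it. FIS [13], which is the balance heuristic of Veach and Guibas [14] (see also [12]), uses the average of all collecting policies instead.

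Nedelec, Le Roux and Perchet [11, Lemma 1] proved that the variance of FIS never exceeds that of BIS. This inequality was also obtained by Elvira et al. [3] and Agarwal et al. [1]. Later work optimized the variance further. Kondapaneni et al. [8] computed the optimal weights for a given integrand. Kallus, Saito and Uehara [7] found the efficiency bound and attained it asymptotically. Huh and Seo [6] gave weights that are asymptotically optimal within a class of weighting estimators. For a single policy, Ma et al. [9] determined the minimax Mean Square Error (MSE) up to a constant.

All these results concern second moments. Importance sampling estimators are typically skewed, and their variance may be infinite or driven by very rare events. To our knowledge, the variance was the only criterion for which FIS was known to dominate BIS on every instance.

In Section 2, we prove a stochastic dominance result for two policies. Section 3 contains the main theorem, which covers any number of policies and a continuum of losses. We also show there that its range of exponents cannot be extended below zero. We then turn to the question left open in [11], of improving on unbiased estimators by accepting some bias, and prove that FIS cannot be improved uniformly.

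We use the following notations. The set of actions is finite. For $i=1,\dots,N$, independently, action $\tau_i$ is drawn from a known policy $\pi_i$ and yields a reward $r_i\ge0$ whose law depends only on $\tau_i$. We assume that $N\ge2$, that each $\pi_i$ is positive wherever $\pi_{\rm test}$ is, and that the expected reward $J$ of $\pi_{\rm test}$ is finite. With $\bar\pi=\frac1N\sum_i\pi_i$ and $\omega=(\tau,r)$, set
$$x_i(\omega)=\frac{\pi_i(\tau)}{\bar\pi(\tau)},\qquad g(\omega)=\frac{\pi_{\rm test}(\tau)\,r}{N\bar\pi(\tau)} .$$
The two estimators are
$$S=\widehat J_{\rm FIS}=\sum_{i=1}^N g(\omega_i),\qquad B=\widehat J_{\rm BIS}=\sum_{i=1}^N\frac{g(\omega_i)}{x_i(\omega_i)} .$$
Both are unbiased. We write $\|X\|_p=(\mathbb E X^p)^{1/p}$, with the usual limits at $p=0$ and $p=\infty$.

## 2 Examples collected with two policies

With two policies, the comparison holds above every threshold separately.

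**Theorem 1 (Third-order dominance).** *Assume that two policies each collected half of the examples. Let $\varphi$ be continuously differentiable on $[0,\infty)$, with $\varphi'$ nonnegative, nondecreasing and convex. Then $\mathbb E\varphi(S)\le\mathbb E\varphi(B)$. In particular,*
$$\mathbb E(S-t)_+^2\le \mathbb E(B-t)_+^2\qquad\text{for every }t .$$

The case $t=0$ is the variance inequality, and $t=J$ compares the squared overestimation errors. These test functions are classical in tail comparisons [2].

The proof is in Appendix B. Its idea is to exchange the policies that produced two examples. This leaves FIS unchanged. In the only unfavourable case, it moves BIS from below FIS to above it, and the convexity of $\varphi$ makes this spread costly enough.

## 3 Examples collected with multiple policies

### 3.1 FIS dominates BIS for power losses

For $J>0$, the power loss of exponent $p$, also called the Tweedie or $\beta$-divergence, is
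$$\ell_p(y)=\frac{y^p-J^p-pJ^{p-1}(y-J)}{p(p-1)}\ \ge 0 .$$
It is half the squared error for $p=2$. Its limits at $p=1$ and $p=0$ are the Kullback–Leibler and Itakura–Saito losses. For an unbiased estimator $X$ and $p\notin\{0,1\}$, the risk $\mathbb E\ell_p(X)$ decreases as $\|X\|_p$ gets closer to $J$.

**Theorem 2 (FIS dominates BIS beyond the variance).** *For all policies and all nonnegative rewards, the inequalities*
$$\|B\|_p\le\|S\|_p\le J\quad(0\le p\le1),\qquad\quad J\le\|S\|_p\le\|B\|_p\quad(1\le p\le\infty)$$
*hold in each of the following cases:*

- *(a) $p\le3$;*
- *(b) two policies each collected half of the examples;*
- *(c) $N\ge\max(200p,\ 6\cdot10^5)$;*
- *(d) $p\ge10^{14}$.*

*In particular, they hold for every $p\in[0,\infty]$ when $N\ge2\cdot10^{16}$. Moreover, for every $N$ and every $\lambda>0$,*
$$\mathbb E e^{\lambda S}\le\mathbb E e^{\lambda B}.$$

The result of [1, 3, 11] is the case $p=2$, where the sign of the rewards plays no role. The range $p<2$ remains informative when both variances are infinite. The case $p=0$ says that $\log S$ is a less biased estimator of $\log J$ than $\log B$. The last inequality says that every Chernoff bound on the upper tail of BIS also holds for FIS.

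The constants in (c) and (d) are large and have not been optimized. We do not know whether the inequality holds for the remaining pairs $(N,p)$ with $p>3$, which form a bounded set.

The proof is in Appendices A to E. For $p\le2$, the tangent to the loss at $S$ already gives the result, through a positive definite kernel. For large $p$, we go through an intermediate estimator, namely importance sampling from the *harmonic* mean of the policies. It is better than BIS by convexity. It is worse than sampling from $\bar\pi$, and we show that this gap pays for replacing the policies by $\bar\pi$ one at a time.

### 3.2 Negative exponents

**Proposition 3 (The range $p\ge0$ is sharp).** *Let $\pi_{\rm test},\pi_1,\dots,\pi_N$ be positive, with the $\pi_i$ not all equal. For every $p<0$, there are deterministic positive rewards for which $\mathbb E\ell_p(S)>\mathbb E\ell_p(B)$.*

*Proof.* Choose an action $\tau_0$ on which the policies differ, so that $c=\sum_i1/x_i(\tau_0)>N$. Choose the rewards so that $g=\varepsilon$ on $\tau_0$ and $g=1$ elsewhere. Let $\rho=\prod_i\pi_i(\tau_0)$. As $\varepsilon\to0$,
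$$\varepsilon^{-p}\,\mathbb ES^p\to\rho N^p,\qquad \varepsilon^{-p}\,\mathbb EB^p\to\rho c^p<\rho N^p.\qquad\square$$

Thus FIS does not dominate BIS for all convex losses, and Theorem 2 cannot follow from a Rao–Blackwell argument. In the same example, $\mathbb Ee^{-S/\varepsilon}\to\rho e^{-N}$ and $\mathbb Ee^{-B/\varepsilon}\to\rho e^{-c}$. The exponential inequality therefore fails for negative rewards.

### 3.3 No estimator dominates FIS

The improved weights of [11, Lemma 2] and [8] depend on the unknown rewards, and the guarantees for the feasible estimators of [6, 7] are asymptotic. Some restriction of this kind is unavoidable.

**Theorem 4 (FIS is admissible).** *Let $\pi_{\rm test},\pi_1,\dots,\pi_N$ be positive. If an estimator $\widehat J$, possibly biased and nonlinear, has an MSE at most that of FIS for all finitely supported nonnegative reward laws, then $\widehat J=S$ on every data set.*

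We find a submodel in which FIS is a sample sum, and apply the stepwise Bayes argument known for the sample mean [10]. A related result for the Horvitz–Thompson estimator is in [4].

*Proof.* Let $h=\widehat J-S$. We argue by induction on the number of distinct values among $g(\omega_1),\dots,g(\omega_N)$.

Fix a finite set $\mathcal Y\subset[0,\infty)$ and a law $\nu$ on it. Give action $\tau$ the reward $N\bar\pi(\tau)Y/\pi_{\rm test}(\tau)$, with $Y\sim\nu$. The $g(\omega_i)$ are then i.i.d. with law $\nu$ and independent of the actions, and $J=N\sum_yy\,\nu(y)$. By assumption,
$$\mathbb E_\nu\big[h^2+2h(S-J)\big]\le0 .$$
If $|\mathcal Y|=1$, then $S=J$ and so $h=0$. Otherwise, by induction, only data sets in which every $y\in\mathcal Y$ appears $n_y\ge1$ times contribute.

Integrate the inequality against $\prod_y\nu(y)^{-1}d\nu$. Each such data set yields a positive multiple of the Dirichlet law with parameters $(n_y)$, under which $J$ has mean $\sum_yyn_y=S$. The cross term vanishes, so $h=0$ on these data sets. $\square$

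## 4 Conclusion

For nonnegative rewards, the advantage of FIS over BIS extends from the variance to exponential moments and to power losses. For large samples, the exponents for which it holds on every instance are exactly the nonnegative ones. FIS itself cannot be uniformly improved in MSE.

Two questions remain open: whether the size conditions in Theorem 2 can be removed, and whether Theorem 1 holds for any number of policies. A positive answer to the second would settle the first.

## Appendix A. Proof: dominance for $p\le2$

**Reductions.** The comparisons with $J$ are Jensen's inequality. The cases $p=0$ and $p=\infty$ follow by taking limits, and $p=1$ is an equality. All remaining claims of Theorems 1 and 2 compare expectations of a continuous nondecreasing function of $S$ and of $B$.

By monotone convergence, we may assume that the rewards take finitely many values. By continuity, we may then assume that all $x_i>0$ (mix each policy with a little of the uniform one), and next that $g>0$. These assumptions are in force in all appendices.

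**Notations.** We write $\langle\cdot\rangle$ for the expectation over $\omega$ when the action is drawn from $\bar\pi$. We write $\langle\!\langle\cdot\rangle\!\rangle$ for the expectation over two independent copies $\omega,\omega'$, and $g',x_i',\dots$ for values at $\omega'$. Set
$$u_i=x_i-1,\qquad\chi_i=\frac{u_i^2}{x_i},\qquad D=\frac1N\sum_i\chi_i=\frac1N\sum_i\frac1{x_i}-1 .$$
Then $\langle u_i\rangle=0$ and $\sum_iu_i=0$. Let $Y_i=g(\omega_i)$ and $S_A=\sum_{i\in A}Y_i$. By "Chebyshev" we mean the integral inequality for two monotone functions.

**Lemma 5 (Tangent term).** *With $d=x_i-x_k$ and $z=S-Y_i-Y_k$,*
$$\mathbb E[\varphi'(S)(B-S)]=\frac1N\sum_{i<k}\mathbb E\langle\!\langle dd'\,g\,\varphi'(z+g+g')\rangle\!\rangle .$$

*Proof.* The left side is $\sum_i\mathbb E\langle(1-x_i)\,g\,\varphi'(g+S-Y_i)\rangle$. Write $1-x_i=\frac1N\sum_k(x_k-x_i)$ and group the terms $(i,k)$ and $(k,i)$. This gives
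$$\frac1N\sum_{i<k}\mathbb E\big\langle d\,g\,[\varphi'(z+g+Y_i)-\varphi'(z+g+Y_k)]\big\rangle .$$
It remains to integrate over $Y_i$ and $Y_k$. $\square$

Let $0<p\le2$ with $p\ne1$. The function $\varphi(y)=y^p/(p(p-1))$ is convex, so it suffices to show that the tangent term is nonnegative. By symmetry in $(\omega,\omega')$, each bracket in Lemma 5 equals $\frac12\langle\!\langle dd'\psi(g+g')\rangle\!\rangle$, where $\psi(s)=s\varphi'(z+s)$. We have
$$\psi''(s)=p(z+s)^{p-2}+(2-p)\,z\,(z+s)^{p-3}.$$
The coefficients are nonnegative and the exponents are nonpositive. Hence $\psi''(s)=\int e^{-\lambda s}m(d\lambda)$ for a positive measure $m$ on $[0,\infty)$.

Since $\langle d\rangle=0$, terms depending on only one of $\omega,\omega'$ do not contribute. With $g_0=\min g$, we get
$$\langle\!\langle dd'\psi(g+g')\rangle\!\rangle=\int\Big\langle d\int_{g_0}^ge^{-\lambda a}da\Big\rangle^2m(d\lambda)\ \ge0 .$$
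This proves Theorem 2 for $p\le2$. $\square$

## Appendix B. Proof: dominance with two policies

Group the examples into independent pairs, one example from each policy. The assumptions on $\varphi$ are preserved by $\varphi\mapsto\varphi(z+\cdot)$ for $z\ge0$. We can therefore replace the pairs one at a time, and it suffices to treat $N=2$.

Write $x_1=1+u$, $x_2=1-u$ and $\sigma=g+g'$. Let $\varphi''$ be the right derivative of $\varphi'$, and let $\kappa(t)$ be its average over $[\sigma-t,\sigma]$. Then $\kappa$ is nonincreasing and $0\le\kappa\le\varphi''(\sigma)$. Taylor's formula gives
$$\mathbb E\varphi(B)-\mathbb E\varphi(S)=\mathbb E[\varphi'(S)(B-S)]+\mathbb E\beta(B,S),$$
where
$$\beta(y,\sigma)=(y-\sigma)^2\int_0^1(1-s)\,\varphi''(\sigma+s(y-\sigma))\,ds\ \ge0 .$$
In Lemma 5, we may subtract $\varphi'(g)$ from $\varphi'(g+g')$. After symmetrization, the tangent term is
$$\langle\!\langle uu'gg'(\kappa(g)+\kappa(g'))\rangle\!\rangle .$$

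Only pairs with $uu'<0$ contribute negatively. Fix such an unordered pair, say $u=a>0$ and $u'=-b<0$. Relative to the weight of $(\omega,\omega')$ in $\langle\!\langle\cdot\rangle\!\rangle$, it contributes $-2ab\,gg'(\kappa(g)+\kappa(g'))$.

Its two assignments to the policies have relative weights $W_\pm=(1\pm a)(1\pm b)$. In both we have $S=\sigma$, while $B$ equals
$$B_\pm=\sigma\mp\Big(\frac{ag}{1\pm a}+\frac{bg'}{1\pm b}\Big).$$
The AM–GM inequality gives $W_\pm(B_\pm-\sigma)^2\ge4ab\,gg'$.

Since $B_->\sigma$, the integral in $\beta(B_-,\sigma)$ is at least $\frac12\kappa(\min(g,g'))$. Since $0\le\sigma-B_+\le\max(g,g')$, Chebyshev shows that the integral in $\beta(B_+,\sigma)$ is at least $\frac12\kappa(\max(g,g'))$. Thus
$$W_+\beta(B_+,\sigma)+W_-\beta(B_-,\sigma)\ge2ab\,gg'(\kappa(g)+\kappa(g')),$$
which offsets the negative contribution. This proves Theorem 1 and, with Appendix A, Theorem 2(b). $\square$

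## Appendix C. Proof: comparison with the harmonic mean

We use operators acting on functions on $[0,\infty)$. They all commute, being combinations of translations. Let $F_i\varphi(z)=\mathbb E\varphi(z+Y_i)$, $F=\frac1N\sum_iF_i$ and $F_A=\prod_{i\in A}F_i$. Let $P_j$ be the average of $F_A$ over the sets of size $j$, so that $\mathbb E\varphi(S)=P_N\varphi(0)$.

For $1\le j<N$, we have a classical identity between symmetric means:
$$FP_j-P_{j+1}=\frac j{2N}\operatorname*{avg}_{A,i,k}\,(F_i-F_k)^2F_A .\tag{1}$$
Here $|A|=j-1$, and $i\ne k$ lie outside $A$. Indeed, $FP_j=\frac{N-j}NP_{j+1}+\frac jN\operatorname{avg}F_i^2F_A$ and $P_{j+1}=\operatorname{avg}F_iF_kF_A$.

For a positive function $w$ of $\omega$ with $\langle1/w\rangle\le1$, define
$$T_w\varphi(z)=\varphi(z)+\Big\langle\frac{\varphi(z+gw)-\varphi(z)}w\Big\rangle=\varphi(z)+\Big\langle g\int_0^1\varphi'(z+sgw)\,ds\Big\rangle .$$
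This is the expectation of $\varphi$ after a nonnegative random jump. We have $T_1=F$ and $\mathbb E\varphi(B)=\prod_iT_{1/x_i}\varphi(0)$. The operator $T=T_{1+D}$ corresponds to the harmonic mean of the policies. Set $Q=T-F$.

**Lemma 6 (Harmonic mean).** *If $\varphi$ is $C^2$ and $\varphi',\varphi''$ are convex, then $T^N\varphi(0)\le\mathbb E\varphi(B)$. Moreover,*
$$Q\varphi(z)=\Big\langle g\int_0^1\!\!\int_{sg}^{sg(1+D)}\varphi''(z+a)\,da\,ds\Big\rangle\ \ge\ \Big\langle D\int_0^ga\,\varphi''(z+a)\,da\Big\rangle.\tag{2}$$

*Proof.* Formula (2) follows from the definition and the monotonicity of $\varphi''$.

For the first claim we use pairwise averaging, in the spirit of [5]. We have
$$T_wT_v\varphi(z)=T_w\varphi(z)+T_v\varphi(z)-\varphi(z)+\Big\langle\!\!\Big\langle gg'\int_0^1\!\!\int_0^1\varphi''(z+sgw+tg'v')\,ds\,dt\Big\rangle\!\!\Big\rangle .$$
This is symmetric and jointly convex in $(w,v)$. Replacing both $w$ and $v$ by their average therefore does not increase it, and preserves the constraint $\langle1/w\rangle\le1$. The other $N-2$ operators preserve inequalities.

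Start from $w_i=1/x_i$ and sweep repeatedly through all pairs. These averagings are orthogonal projections of $\mathbb R^N$ whose ranges intersect in the constant vectors. Hence every $w_i$ converges to $1+D$. $\square$

For $\varphi(y)=e^{\lambda y}$ with $\lambda>0$, the AM–GM inequality and Lemma 6 give
$$\mathbb Ee^{\lambda S}=\prod_i\langle x_ie^{\lambda g}\rangle\le\langle e^{\lambda g}\rangle^N\le (T\varphi(0))^N=T^N\varphi(0)\le\mathbb Ee^{\lambda B}.$$
This is the last claim of Theorem 2.

## Appendix D. Proof: dominance for $2<p\le3$

By Appendix B, we may assume $N\ge3$. Let $\varphi(y)=y^2/2-y+1-e^{-y}$. For $2<p<3$, the function $y^p$ is a positive multiple of $\int_0^\infty\varphi(\lambda y)\lambda^{-p-1}d\lambda$, and $p=3$ follows by continuity. After rescaling $g$, it suffices to prove
$$\mathbb Ee^{-B}-\mathbb Ee^{-S}\le\tfrac12\big(\mathbb EB^2-\mathbb ES^2\big).\tag{3}$$

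Set $H=1-e^{-g}$ and $G=g-H$, so that $0<H\le g$ and $0\le G\le gH$. Set also
$$\eta=\langle H\rangle,\qquad t=\frac\eta{1+\eta},\qquad\varepsilon_i=\langle u_iH\rangle,\qquad\gamma_i=\langle u_iG\rangle .$$
Computing the two variances gives
$$\mathbb EB^2-\mathbb ES^2=N\langle Dg^2\rangle+\sum_i(\varepsilon_i+\gamma_i)^2.\tag{4}$$

**The FIS term.** Apply (1) to the numbers $\mathbb Ee^{-Y_i}=1-\eta-\varepsilon_i\in[0,1]$ and telescope over $j$. This gives
$$\mathbb Ee^{-S}\ge(1-\eta)^N-\tfrac12\sum_i\varepsilon_i^2.\tag{5}$$

**The BIS term.** Let $L=\frac1N\sum_i\langle x_i(e^{-g/x_i}-e^{-g})\rangle$. In the Taylor expansion at $g$, the first-order terms cancel because $\sum_iu_i=0$. Thus
$$0\le L=\frac1N\sum_i\Big\langle\chi_ig^2\int_0^1s\,e^{-sg-(1-s)g/x_i}\,ds\Big\rangle\le\tfrac12\langle DgH\rangle,$$
where the last step applies Chebyshev to $s$ and $e^{-sg}$.

By AM–GM, $\mathbb Ee^{-B}\le(1-\eta+L)^N$, and $1-\eta+L\le1$. Since $N\ge3$,
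$$\frac1N\sum_{j=0}^{N-1}(1-\eta)^j\le1-\eta+\frac{\eta^2}3\le\frac1{1+\eta}=1-t .$$
Factoring the difference of the two $N$-th powers, we obtain
$$\mathbb Ee^{-B}\le(1-\eta)^N+\tfrac N2(1-t)\langle DgH\rangle.\tag{6}$$

**The remaining terms.** We claim that
$$\varepsilon_i^2-(\varepsilon_i+\gamma_i)^2\le t\langle\chi_igH\rangle+\langle\chi_igG\rangle.\tag{7}$$
This is clear if $\varepsilon_i\gamma_i\ge0$, so assume $\varepsilon_i\gamma_i<0$. Since $1/t-1=1/\eta$, the left side is at most $t\varepsilon_i^2+\gamma_i^2/\eta$. Cauchy–Schwarz gives $\varepsilon_i^2\le\langle\chi_iH^2\rangle\le\langle\chi_igH\rangle$. For $\gamma_i$, there are two cases.

- If $\gamma_i>0$, then $\langle x_iH\rangle=\eta+\varepsilon_i\le\eta$.
- If $\gamma_i<0$, then $|\gamma_i|\le\langle|u_i|G\,1_{x_i<1}\rangle$ and $\langle x_iH\,1_{x_i<1}\rangle\le\eta$.

In both cases, Cauchy–Schwarz gives $\gamma_i^2\le\eta\langle\chi_iG^2/H\rangle\le\eta\langle\chi_igG\rangle$. This proves (7).

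Since $(1-t)H+tH+G=g$, relations (4) to (7) give (3). This completes Theorem 2(a). $\square$

## Appendix E. Proof: dominance for $p>3$

Let $f(y)=y^p$ and $q=p-2\ge1$. By Lemma 6, it suffices to prove $P_Nf\le T^Nf$. Define
$$e(g,z)=\int_0^ga\,f''(z+a)\,da .$$
As a function of $z$, it is nondecreasing and convex, and $e(g,\theta z)\ge\theta^qe(g,z)$ for $0\le\theta\le1$.

### E.1 A kernel estimate

The second difference of $f$ is not positive definite, but it is close to a kernel of rank one. For $z\ge0$, set
$$K=\int_0^g\!\!\int_0^{g'}f''(z+a+b)\,db\,da,\qquad\xi(g)=\int_0^g\sqrt{f''(z+2a)}\,da,\qquad R=K-\xi(g)\xi(g').$$
We abbreviate $e=e(g,z+g')$, $e'=e(g',z+g)$, $s=\frac g{z+g}$ and $s'=\frac{g'}{z+g'}$.

**Lemma 7 (Kernel remainder).** *We have $0\le R\le3q^{-1/4}\sqrt{ee'}$. If $g\le g'$, we also have $R\le3\sqrt{s'ee'}$ and $R\le2qse'$.*

*Proof.* By symmetry, assume $g\le g'$. With $\rho=|a-b|/(z+a+b)\le s'$,
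$$\sqrt{f''(z+2a)f''(z+2b)}=f''(z+a+b)\,(1-\rho^2)^{q/2}.$$
Bernoulli's inequality then gives $0\le R\le\min(1,qs'^2)K$.

Let $I=\int_0^gf''(z+g'+a)\,da$ and $I'=\int_0^{g'}f''(z+g+b)\,db$. By Chebyshev, $gI\le2e$ and $g'I'\le2e'$. By monotonicity, $K\le gI'$. Hence $R\le2qs'^2(g/g')e'\le2qse'$.

For $a\le g\le g'$, we also have
$$\int_0^{g'}f''(z+a+b)\,db\le\frac{z+a+g'}{q+1}f''(z+a+g')\le\frac{2g'}{qs'}f''(z+a+g').$$
So $K\le2g'I/(qs')$. Multiplying the two bounds on $K$ gives $K^2\le8ee'/(qs')$. The two remaining claims follow by bounding $\min(1,qs'^2)$ by $(qs'^2)^{1/4}$ and by $(qs'^2)^{1/2}$. $\square$

### E.2 Replacing one policy

Fix $z_0\ge0$ and $1\le j<N$. In this subsection, all operators are evaluated at $z_0$. Set
$$\Delta_j=P_{j+1}f-FP_jf,\qquad C_j=\big\langle D\,P_je(g,\cdot)\big\rangle .$$
By (2), $C_j\le P_jQf$.

**Lemma 8 (One replacement).** *Let $M_j=\min\{N/(N-j),\,(1-1/j)^{-q}\}$, the second term being infinite for $j=1$. Then*
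$$\Delta_j\le12\,q^{-1/4}M_jC_j.\tag{8}$$
*If $N\ge8q$, then also*
$$\Delta_j\le\Big(\frac{96q}N+\frac{384}{\sqrt N}\Big)C_j.\tag{9}$$

*Proof.* **Omitting a policy.** Let $P_j^i$ be the average of $F_A$ over the sets of size $j$ that omit $i$. For $h=e(g,\cdot)$, we claim that
$$P_j^ih\le M_jP_jh.\tag{10}$$
The first bound in $M_j$ holds because a uniform set of size $j$ omits $i$ with probability $(N-j)/N$.

For the second, take a uniform set of size $j$. Remove $i$ if it is present, and a uniform element otherwise. Monotonicity of $h$ gives $P_jh\ge P_{j-1}^ih$. Next, removing a uniform term from a sum of $j$ terms multiplies it by $1-1/j$ on average. Jensen's inequality and the scaling property of $e$ give $P_{j-1}^ih\ge(1-1/j)^qP_j^ih$. This proves (10).

**Proof of (8).** From now on, $\mathbb E$ averages over $(A,i,k)$ as in (1) and over the $Y_l$. Put $z=z_0+S_A$ and $d=x_i-x_k$. Since $\langle d\rangle=0$,
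$$(F_i-F_k)^2f(z)=\langle\!\langle dd'K\rangle\!\rangle=\langle d\,\xi(g)\rangle^2+\langle\!\langle dd'R\rangle\!\rangle\ge-2\langle\!\langle d_+d'_-R\rangle\!\rangle .$$
Identity (1) therefore gives
$$\Delta_j\le\frac jN\,\mathbb E\langle\!\langle d_+d'_-R\rangle\!\rangle\le\frac{2j}N\,\mathbb E\langle\!\langle d_+d'_-R\,1_{g\le g'}\rangle\!\rangle.\tag{11}$$
The second inequality uses the symmetry $(i,\omega)\leftrightarrow(k,\omega')$.

By Cauchy–Schwarz, $d^2\le(\chi_i+\chi_k)(x_i+x_k)$. Thus $d_+^2/x_i\le2(\chi_i+\chi_k)$, whose average over $i\neq k$ is $4D$.

A uniform set of size $j$ omitting $i$ contains $k$ with probability $j/(N-1)$. So, given $i$ and $k$, we have $\frac jN\mathbb E\,h(z+Y_k)\le P_j^ih$. With (10) and the same symmetry, we obtain
$$\frac jN\,\mathbb E\Big\langle\!\!\Big\langle\frac{d_+^2}{x_i}\,x_k'\,e\Big\rangle\!\!\Big\rangle=\frac jN\,\mathbb E\Big\langle\!\!\Big\langle\frac{(d'_-)^2}{x_k'}\,x_i\,e'\Big\rangle\!\!\Big\rangle\le4M_jC_j.\tag{12}$$
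The first inequality of (11), the first bound of Lemma 7 and Cauchy–Schwarz now give (8).

**Proof of (9).** Assume $N\ge8q$. Then $M_j\le2$, as is seen by separating $j\le N/2$ from $j>N/2$. Call $\omega'$ *ordinary* for $k$ if $x_k'\le2$ and $D'\le1/8$, and *exceptional* otherwise. We split the last term of (11) accordingly.

*Exceptional points.* We use $d_+d'_-R\le2q\,x_ix_k'\,s\,e'$. Given $k$, the set $A\cup\{i\}$ is uniform among the sets of size $j$ omitting $k$, and $i$ is uniform in it.

Under the weight $x_i$, the factor $s$ is the share $Y_i/(z_0+S_{A\cup\{i\}})$, and $e'=e(g',z_0+S_{A\cup\{i\}})$. The $j$ shares sum to at most one. Moreover, $x_k1_{\rm exc}\le4\chi_k+8Dx_k$, whose average over $k$ is $12D$. The contribution of exceptional points is thus at most
$$\frac{4q}N\operatorname*{avg}_k\big\langle x_k1_{\rm exc}\,P_j^ke(g,\cdot)\big\rangle\le\frac{96q}NC_j .$$

*Ordinary points.* Such a point could have been drawn by most other policies, so its share is small on average. Precisely, fix $i$, $k$ and $h=e(g,\cdot)$. With brackets referring to $\omega'$, we claim that
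$$\frac jN\,\mathbb E\big\langle x_k'1_{\rm ord}\,s'\,h(z+g')\big\rangle\le\frac{64}NP_j^ih.\tag{13}$$

Let $z_m=z_0+S_{A\setminus\{m\}}$, and let $\omega'$ be ordinary. At most $N/4$ indices $m$ have $x_m'<1/2$, since each of them has $\chi_m'>1/2$. At most $N/4$ indices have $z_m<(1-4/N)z$. As $N\ge8$, at least $N/4$ indices $m\notin\{i,k\}$ are of neither kind. For these,
$$x_k'\le4x_m',\qquad s'\le\frac{g'}{z_m+g'},\qquad h(z+g')\le(1-4/N)^{-q}\,h(z_m+g')\le2h(z_m+g').$$
Average over these indices, then extend the sum to all $m\notin\{i,k\}$. The left side of (13) is at most
$$\frac jN\cdot\frac{32}N\;\mathbb E\sum_{m\notin\{i,k\}}\frac{Y_m}{z_0+S_{A\cup\{m\}}}\,h\big(z_0+S_{A\cup\{m\}}\big).$$

The terms with $m\in A$ sum to at most $\mathbb Eh(z_0+S_A)$. This is at most $P_j^ih$, by the removal argument used for (10).

There are $N-1-j$ other terms. For a uniform one, $A\cup\{m\}$ is a uniform set of size $j$ omitting $i$ and $k$, and $m$ is uniform in it, so the share contributes a factor at most $1/j$. A uniform set of size $j$ omitting $i$ also omits $k$ with probability $(N-1-j)/(N-1)$. These terms therefore sum to at most $\frac{N-1}jP_j^ih$. This proves (13).

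By (13), inserting $1_{\rm ord}\,s'$ in the first expression of (12) multiplies its upper bound by $64/N$. We now use $R\le3\sqrt{s'ee'}$ and Cauchy–Schwarz. The contribution of ordinary points to (11) is at most
$$2\cdot3\cdot\sqrt{64/N}\cdot4M_jC_j\le\frac{384}{\sqrt N}C_j.\qquad\square$$

### E.3 End of the proof

Suppose first that $\Delta_j\le C_j$ for all $j$ and $z_0$. Then $P_{j+1}f\le TP_jf$ on $[0,\infty)$. This also holds for $j=0$, since $P_1=F$ and $Qf\ge0$. As $T$ preserves inequalities, $P_Nf\le T^Nf$ follows. This settles the first two cases below.

**Case (c).** If $N\ge\max(200p,6\cdot10^5)$, the factor in (9) is at most $0.48+0.5<1$.

**Case (d) with $p\le3N$.** If $j\le3N/4$, then $M_j\le4$. Otherwise $j\ge2$ and $q<4j$, so $M_j\le4^4$ because $(1-1/j)^j\ge1/4$. The factor in (8) is thus at most $3072\,q^{-1/4}$. This is less than one for $p\ge10^{14}$.

**Case (d) with $p>3N$.** Here the factor in (8) may exceed one for the last values of $j$, but its average over $j$ is small. For $0\le j<N$, set
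$$\theta_j=12\,(p/3-2)^{-1/4}\,\frac N{N-j}.$$
By (8), or trivially for $j=0$, the inequality
$$P_{j+1}\varphi\le P_j(F+\theta_jQ)\varphi$$
holds on $[0,\infty)$ for every power $\varphi$ of exponent at least $p/3$. It then holds for positive mixtures of their translates $\varphi(a+\cdot)$ with $a\ge0$.

By (2), $Q$ maps a power to a positive mixture of translates of the power whose exponent is smaller by two. Since $p-2N>p/3$, we may apply the inequality successively for $j=N-1,\dots,0$. This gives
$$P_Nf\le\prod_{j=0}^{N-1}(F+\theta_jQ)f=\sum_{n=0}^N\sigma_n(\theta)\,F^{N-n}Q^nf,$$
where $\sigma_n$ is the $n$-th elementary symmetric polynomial. All the functions $F^{N-n}Q^nf$ are nonnegative.

The mean of the $\theta_j$ is at most $12(p/3-2)^{-1/4}(1+\log p)$, which is less than one for $p\ge10^{14}$. Maclaurin's inequality then gives $\sigma_n(\theta)\le\binom Nn$. Hence
$$P_Nf\le(F+Q)^Nf=T^Nf .$$

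In all three cases, Lemma 6 yields $\mathbb ES^p\le T^Nf(0)\le\mathbb EB^p$. This completes the proof of Theorem 2. $\square$
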